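# Convergence of MCMC Distillation via One-Step Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC distillation trains a sampler by repeatedly fitting it to a short Markov chain started from its own output. Anonymous (2026) proved that the fitted laws converge weakly to the target, with an error bound for unadjusted Langevin (ULA) teachers. The hardest part of that proof differentiates the stochastic flow of the Langevin diffusion to high order. We give a simpler proof that never differentiates the flow. A first-order identity for a single ULA step controls every Sobolev order, and a single Gronwall inequality both transfers this control to the diffusion and bounds the discretization bias. We recover the general convergence theorem and the Langevin theorem in full, for the same four discrepancies, under the same smoothness conditions, and with the same stated constants.

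## 1 Introduction

Amortized MCMC (Li et al., 2017) moves the cost of running a Markov chain from sampling time to training time. In round $n$, a teacher kernel $T_n$ advances the student law $\mu_n$, and the next student is fitted to the result in a discrepancy $D$. The fit leaves a residual

$$\varepsilon_n=D(\mu_{n+1},\mu_nT_n).\tag{1}$$

Anonymous (2026) gives conditions under which $\mu_n$ converges weakly to the target when $\varepsilon_n$ is small relative to the step size. Theorem 4.5 of that paper derives convergence from four abstract assumptions. Theorem 4.6 verifies them for ULA teachers, with Wasserstein, sliced Wasserstein, Riesz MMD or Matérn MMD fitting, and bounds the error. We know of no other proof of these results.

Most of the work lies in showing that Sobolev norms grow at most exponentially under the Langevin semigroup. The original argument realizes the diffusion as a flow of $C^q$ diffeomorphisms (Kunita, 1990). It derives a nonlinear hierarchy of integral inequalities for the derivatives of the flow, solves it by a Gronwall argument at each order, bounds the Jacobian by Liouville's formula, and applies the higher-order chain rule to the test function. We avoid all of these steps by estimating the teacher, which is given by an explicit formula.

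Our ingredients have precedents. The closest is Feng et al. (2017, Theorem 2.1), who differentiate one step of stochastic gradient descent to bound its growth in $C^k$ by $1+Ch$. Malrieu & Talay (2006) commute the gradient with the Euler kernel to obtain functional inequalities. Passing a one-step bound to a limiting semigroup is the usual pattern of product formulas (Chernoff, 1968). Telescoping over a finite time window is the method of Benaïm et al. (2017) and of Anonymous (2026), and we keep it. Two related works prove different statements: Karimi et al. (2023) treat Langevin schemes with noisy and biased drifts, and Pauline et al. (2026) analyze distillation with an exact Langevin teacher and exact updates in Wasserstein space.

The proof is simplified in three places.

- **Propagation without stochastic flows.** The Sobolev bound follows from one change of variables and one first-order identity, used inductively.
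- **One Gronwall inequality.** The original proof uses Gronwall's lemma for the Lipschitz bound, for each derivative of the flow, and for the local bias. Here it is used once.
- **One duality argument.** A single application of Hölder's inequality handles sliced Wasserstein distance and both MMDs. It uses the Fourier viewpoint of Anonymous (2026), but needs neither a ridge-function representation nor an identification of the kernel's Hilbert space.

The telescoping and entropy steps were already short, and we claim no new idea for them. They are included so that the proof is complete. No lemma of Anonymous (2026) is assumed.

## 2 Background

**Notation.** All laws are on $\mathbb R^d$. We write $\mu(g)=\int g\,d\mu$ and $(\mu T)(g)=\mu(Tg)$. The space $C_b^\ell$ consists of the functions whose derivatives of orders $0,\dots,\ell$ are bounded and continuous. Fourier transforms use the factor $e^{-i\xi\cdot x}$.

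**Weak convergence.** For probability measures, $\mu_n\xrightarrow{w}\pi$ as soon as $\mu_n(f)\to\pi(f)$ for all $f\in C_c^\infty$. Indeed, take $g\in C_b$ and $\chi\in C_c^\infty$ with $0\le\chi\le1$. Then $g\chi$ is a uniform limit of such tests, so $\limsup_n|(\mu_n-\pi)(g)|\le2\|g\|_\infty\,\pi(1-\chi)$, which can be made arbitrarily small.

**Discrepancies.** For $1\le p<\infty$ and laws with finite $p$th moments, $W_p$ is the Wasserstein distance. The sliced distance is given by $\mathrm{SW}_p^p(\mu,\mu')=\int W_p^p(\mu_\theta,\mu'_\theta)\,d\sigma(\theta)$, where $\mu_\theta$ is the image of $\mu$ under $x\mapsto\theta\cdot x$ and $\sigma$ is the uniform law on the unit sphere. Both MMDs have the spectral form

$$D^2(\mu,\mu')=\int|\hat\mu-\hat\mu'|^2\,w\,d\xi.\tag{2}$$

For the Matérn kernel of smoothness $\nu>0$, the weight is its spectral density $w=c(\kappa^2+|\xi|^2)^{-\nu-d/2}$, with $c,\kappa>0$. For the Riesz kernel with $0<\alpha<2$, and laws with finite $\alpha$th moments, it is $w=c|\xi|^{-d-\alpha}$ (Székely & Rizzo, 2013).

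**Langevin kernels.** Let $\pi\propto e^{-U}$ be a probability measure, where $U\in C^2$ and $\nabla U$ is $L$-Lipschitz. Let $P_t$ be the semigroup of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$. The ULA kernel is

$$Q_hg(x)=\mathbb E\,g\big(x-h\nabla U(x)+\sqrt{2h}\,Z\big),\qquad Z\sim\mathcal N(0,I_d).\tag{3}$$

We say that $\pi$ satisfies $\mathrm{LSI}(\rho)$, with $\rho>0$, if $\mathrm{Ent}_\pi(v^2)\le(2/\rho)\,\pi(|\nabla v|^2)$ for all smooth $v$. As in the original proof, we use its textbook consequence (Bakry et al., 2014, Theorem 5.2.1): for every law $\mu$ and every $t\ge0$,

$$\mathrm{KL}(\mu P_t\|\pi)\le e^{-2\rho t}\,\mathrm{KL}(\mu\|\pi).\tag{4}$$

## 3 Method

For $g\in C_b^1$, differentiating (3) under the expectation gives

$$\partial_iQ_hg=Q_h\partial_ig-h\sum_{j=1}^d(\partial_i\partial_jU)\,Q_h\partial_jg.\tag{5}$$

A derivative thus passes through $Q_h$ at a cost of order $h$. To use this identity at every order, we define the Sobolev norms recursively. For $r\in\{1,2\}$, set

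$$\|g\|_{0,r}=\|g\|_{L^r},\qquad\|g\|_{\ell,r}=\|g\|_{L^r}+\sum_{i=1}^d\|\partial_ig\|_{\ell-1,r}.\tag{6}$$

Derivatives are weak, and the value is $+\infty$ outside $W^{\ell,r}$. Each $\partial^\beta g$ with $|\beta|\le\ell$ is counted between $1$ and $\ell!$ times, so (6) is equivalent to the usual norm.

Equations (5) and (6) will show that one ULA step multiplies the norm by at most $e^{\omega h}$. Then $m$ steps of size $t/m$ multiply it by at most $e^{\omega t}$, and letting $m\to\infty$ gives the same bound for $P_t$.

## 4 Weak Convergence of MCMC Distillation

Assumptions and theorems are numbered as in Anonymous (2026).

### 4.1 Setting and assumptions

Let $\mu_n$ be laws and $T_n$ Markov kernels for which the residuals (1) are defined. The step sizes satisfy $0<h_n\le\bar h<\infty$ and $s_n:=\sum_{j<n}h_j\to\infty$. Let $\widetilde T_n$ be $\pi$-invariant reference kernels, and put $K_{j,n}=\widetilde T_j\cdots\widetilde T_{n-1}$, with $K_{n,n}=I$.

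**Assumption 4.1 (Duality).** Some seminorm $\mathcal N_D:C_b\to[0,\infty]$ satisfies $|(\mu-\mu')(g)|\le D(\mu,\mu')\,\mathcal N_D(g)$ for all $g\in C_b$ and all $\mu,\mu'$ in the domain of $D$.

**Assumption 4.2 (Mixing).** Each $f\in C_c^\infty$ admits constants $C_f,\lambda_f>0$ with $|\mu_j(K_{j,n}f)-\pi(f)|\le C_fe^{-\lambda_f(s_n-s_j)}$ for all $j\le n$.

**Assumption 4.3 (Propagation).** For some $M_D>0$ and $\omega_D\ge0$, all $f\in C_c^\infty$ and all $j\le n$, we have $K_{j,n}f\in C_b$ and $\mathcal N_D(K_{j,n}f)\le M_De^{\omega_D(s_n-s_j)}\mathcal N_D(f)<\infty$.

**Assumption 4.4 (Consistency).** Whenever $f\in C_c^\infty$, $A>0$, and the indices $n_j>j$ satisfy $s_{n_j}-s_{j+1}\le A$, we have $\mu_j\big((T_j-\widetilde T_j)K_{j+1,n_j}f\big)=o(h_j)$.

### 4.2 Convergence for general teachers

For $0<A\le s_n$, let $k=k(n,A)$ be the largest index with $s_k\le s_n-A$. Then

$$A\le s_n-s_k\le A+\bar h,\qquad s_n-s_{j+1}\le A\quad(k\le j<n),\tag{7}$$

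and $k\to\infty$ as $n\to\infty$ with $A$ fixed.

**Theorem 4.5 (General teachers).** *Under Assumptions 4.1–4.4, the condition $\varepsilon_n=o(h_n)$ implies $\mu_n\xrightarrow{w}\pi$.*

The proof is in Appendix A.2.

### 4.3 Verification for Langevin teachers

Now take $T_n=Q_{h_n}$ and $\widetilde T_n=P_{h_n}$, so that $K_{j,n}=P_{s_n-s_j}$. Table 1 lists the seminorms. The conditions on $q$ are those of Anonymous (2026, Appendix A.4).

**Table 1:** Controlling seminorms. The constant $C_D$ depends only on $D$, $d$ and $q$.

| Discrepancy $D$ | $\mathcal N_D(g)$ | Integer $q$ |
|---|---|---|
| $W_p$ | $\mathrm{Lip}(g)$ | not needed |
| $\mathrm{SW}_p$ | $C_D\Vert g\Vert_{q,1}$ | $q>d+1$ |
| Riesz MMD | $C_D\Vert g\Vert_{q,2}$ | $q\ge(d+\alpha)/2$ |
| Matérn MMD | $C_D\Vert g\Vert_{q,2}$ | $q\ge\nu+d/2$ |

In the last three rows, we call $U$ *sufficiently smooth* if $U\in C^{q+1}$ and its derivatives of orders $2,\dots,q+1$ are bounded. For $W_p$, the term imposes no further condition.

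**Theorem 4.6 (ULA teachers).** *Let $U\in C^2$ have an $L$-Lipschitz gradient, let $h_n\to0$, and take $D$ and $\mathcal N_D$ from Table 1. Then Assumption 4.1 holds, and so do the following statements for all $f\in C_c^\infty$ and $t\ge0$.*

1. *Suppose that $\pi$ satisfies $\mathrm{LSI}(\rho)$ and that $H:=\sup_j\mathrm{KL}(\mu_jP_{t_0}\|\pi)<\infty$ for some $t_0\ge0$. Then Assumption 4.2 holds with $\lambda_f=\rho$ and $C_f=e^{\rho t_0}\|f\|_\infty\max\{2,\sqrt{2H}\}$.*
2. *Suppose that $U$ is sufficiently smooth. Then Assumption 4.3 holds with $M_D=1$. For $W_p$, one can take $\omega_D=L$.*
3. *Suppose that $G:=\sup_j\mu_j(|\nabla U|)<\infty$. Then Assumption 4.4 holds, and*
$$\mu_j\big(|(T_j-P_{h_j})P_tf|\big)\le Le^{L(t+h_j)}\,\mathrm{Lip}(f)\Big[\frac G2h_j^2+\frac{2\sqrt{2d}}3h_j^{3/2}\Big].\tag{8}$$

*When all three sets of hypotheses hold, there is a constant $C_f'$ such that, for all $n$, all $0<A\le s_n$ and $k=k(n,A)$,*

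$$|(\mu_n-\pi)(f)|\le C_fe^{-\rho A}+\mathcal N_D(f)\,e^{\omega_DA}\sum_{j=k}^{n-1}\varepsilon_j+C_f'\,e^{LA}\sum_{j=k}^{n-1}h_j^{3/2}.\tag{9}$$

*If also $\varepsilon_n=o(h_n)$, then $\mu_n\xrightarrow{w}\pi$.*

With the usual Sobolev norm in place of (6), part 2 holds with $M_D=q!$. Appendix A.1 proves the duality bound, and Appendices A.3–A.5 prove the three parts in order.

## 5 Conclusion

The regularity needed for the convergence of MCMC distillation can be read off from one step of the teacher. The diffusion then enters only through entropy decay and one pathwise comparison with ULA. The limitations of the original theorems remain. The entropy, moment and residual bounds on the students are hypotheses, and we have not tried to optimize the exponent $\omega_D$.

## A Proofs

### A.1 Verification of the duality bound

Write $\eta=\mu-\mu'$. Each of the four discrepancies vanishes only when $\eta=0$, so we may assume $\mathcal N_D(g)<\infty$. For $W_p$, integrating $g(x)-g(y)$ against a coupling gives $|\eta(g)|\le\mathrm{Lip}(g)\,W_p(\mu,\mu')$.

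In the other cases, take $(q,r)$ from Table 1, let $r'$ be the conjugate exponent, and put $a(\xi)=(1+|\xi|)^q$. The Fourier transform is bounded from $L^r$ to $L^{r'}$ for $r=1,2$, so $\|a\hat g\|_{L^{r'}}\le C\|g\|_{q,r}$. Since $qr>d$, we have $1/a\in L^r$ and hence $\hat g\in L^1$. Fourier inversion therefore holds everywhere for the continuous function $g$. Fubini's theorem and Hölder's inequality give

$$|\eta(g)|\le\int|\hat g|\,|\hat\eta|\,d\xi\le C\,\|g\|_{q,r}\,\|\hat\eta/a\|_{L^r}.$$

It remains to check that $\|\hat\eta/a\|_{L^r}\le C\,D(\mu,\mu')$. For the MMDs this follows from (2), because the condition on $q$ gives $a^{-2}\le Cw$. For $\mathrm{SW}_p$, the function $u\mapsto e^{-isu}$ is $s$-Lipschitz for $s>0$, so $|\hat\eta(s\theta)|\le s\,W_p(\mu_\theta,\mu'_\theta)$. In polar coordinates, using $q>d+1$ and Jensen's inequality,

$$\|\hat\eta/a\|_{L^1}\le C\int_0^\infty\frac{s^d\,ds}{(1+s)^q}\int W_p(\mu_\theta,\mu'_\theta)\,d\sigma(\theta)\le C'\,\mathrm{SW}_p(\mu,\mu').\qquad\square$$

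### A.2 Proof of Theorem 4.5

Fix $f\in C_c^\infty$ and $A>0$. For each $j$, the set of $n>j$ with $s_n-s_{j+1}\le A$ is finite and nonempty. Let $b_j$ be the maximum of $|\mu_j((T_j-\widetilde T_j)K_{j+1,n}f)|$ over this set. Assumption 4.4, applied to the maximizers, says that $b_j=o(h_j)$.

Now take $s_n\ge A$ and $k=k(n,A)$. The sequence $j\mapsto\mu_j(K_{j,n}f)$, for $k\le j\le n$, starts within $C_fe^{-\lambda_fA}$ of $\pi(f)$ by Assumption 4.2, and ends at $\mu_n(f)$. With $g=K_{j+1,n}f$, its increment from $j$ to $j+1$ is $(\mu_{j+1}-\mu_jT_j)(g)+\mu_j((T_j-\widetilde T_j)g)$. Assumptions 4.1 and 4.3, together with (7), give

$$|(\mu_n-\pi)(f)|\le C_fe^{-\lambda_fA}+\sum_{j=k}^{n-1}\Big(M_De^{\omega_DA}\mathcal N_D(f)\,\varepsilon_j+b_j\Big).\tag{10}$$

If $\varepsilon_n=o(h_n)$, the summand is $o(h_j)$. Since $\sum_{j=k}^{n-1}h_j\le A+\bar h$ and $k\to\infty$, the sum tends to zero as $n\to\infty$. As $A$ is arbitrary, $\mu_n(f)\to\pi(f)$. $\square$

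### A.3 Verification of mixing

For $t\ge t_0$, Pinsker's inequality and (4) give

$$|\mu_j(P_tf)-\pi(f)|\le\|f\|_\infty\sqrt{2\,\mathrm{KL}(\mu_jP_t\|\pi)}\le\|f\|_\infty\sqrt{2H}\,e^{-\rho(t-t_0)}.$$

For $t<t_0$, the left side is at most $2\|f\|_\infty\le2\|f\|_\infty e^{-\rho(t-t_0)}$. This proves part 1. $\square$

### A.4 Verification of propagation

**One ULA step.** The map $x\mapsto x-h\nabla U(x)$ is $(1+hL)$-Lipschitz, so $\mathrm{Lip}(Q_hg)\le e^{Lh}\,\mathrm{Lip}(g)$.

For the Sobolev norms, suppose that $\partial_i\partial_jU\in C_b^{q-1}$ for all $i,j$. The product rule gives a constant $\Lambda$ with $\|(\partial_i\partial_jU)\,u\|_{\ell,r}\le\Lambda\|u\|_{\ell,r}$ for all $\ell<q$ and $r\in\{1,2\}$. Put $\omega_\ell=2dL+\ell d\Lambda$.

**Lemma A.1.** *Let $hL\le1/2$, $0\le\ell\le q$ and $r\in\{1,2\}$. If $g\in C_b^\ell$, then $Q_hg\in C_b^\ell$ and $\|Q_hg\|_{\ell,r}\le e^{\omega_\ell h}\|g\|_{\ell,r}$.*

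*Proof.* Let $\ell=0$. Dominated convergence gives $Q_hg\in C_b$. The map $x\mapsto x-h\nabla U(x)$ is injective because $hL<1$, and its Jacobian determinant is at least $(1-hL)^d\ge e^{-2dLh}$. Jensen's inequality and a change of variables for each value of $Z$ in (3) give $\int|Q_hg|^r\le e^{2dLh}\int|g|^r$.

Let $\ell\ge1$, and apply the induction hypothesis to each $\partial_jg$. Then (5) shows that $Q_hg\in C_b^\ell$ and

$$\sum_i\|\partial_iQ_hg\|_{\ell-1,r}\le(1+d\Lambda h)\sum_j\|Q_h\partial_jg\|_{\ell-1,r}\le e^{\omega_\ell h}\sum_j\|\partial_jg\|_{\ell-1,r}.$$

Adding the bound for $\ell=0$ completes the induction. $\square$

**Comparison with the diffusion.** Write $[v]=h\lfloor v/h\rfloor$, and drive the diffusion and the interpolated ULA chain by the same Brownian motion:

$$X_t=x-\int_0^t\nabla U(X_v)\,dv+\sqrt2B_t,\qquad Y_t=x-\int_0^t\nabla U(Y_{[v]})\,dv+\sqrt2B_t.$$

Let $\Delta_t=\max_{u\le t}|X_u-Y_u|$, so that $\Delta_t\le L\int_0^t|X_v-Y_{[v]}|\,dv$. By the triangle inequality, the integrand is at most $\Delta_v+|V_v-V_{[v]}|$ for either choice $V=X$ or $V=Y$. Gronwall's lemma gives

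$$|X_t-Y_t|\le Le^{Lt}\int_0^t|V_v-V_{[v]}|\,dv,\qquad V\in\{X,Y\}.\tag{11}$$

**Passage to the limit.** Fix $f\in C_c^\infty$ and $t>0$, and take $V=X$ and $h=t/m$ in (11). The paths of $X$ are continuous, so $Y_t\to X_t$ almost surely as $m\to\infty$. Hence $f_m:=Q_{t/m}^mf$ converges to $P_tf$ pointwise and boundedly. Since $\mathrm{Lip}(f_m)\le e^{Lt}\,\mathrm{Lip}(f)$, we obtain, with no extra smoothness of $U$,

$$\mathrm{Lip}(P_tf)\le e^{Lt}\,\mathrm{Lip}(f).\tag{12}$$

In particular $P_tf\in C_b$, and part 2 holds for $W_p$.

In the other cases, Lemma A.1 gives $\|f_m\|_{q,r}\le e^{\omega_qt}\|f\|_{q,r}$ for $m\ge2Lt$ and both values of $r$. The sequence $f_m$ is thus bounded in the Hilbert space $W^{q,2}$. It converges to $P_tf$ in distributions, so it converges to $P_tf$ weakly in $W^{q,2}$. For $r=1,2$, the norm

$$\|u\|_{L^r}=\sup\Big\{\int u\varphi:\ \varphi\in C_c^\infty,\ \|\varphi\|_{L^{r'}}\le1\Big\}$$

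is weakly lower semicontinuous on $L^2$. Applying this to each derivative gives $\|P_tf\|_{q,r}\le e^{\omega_qt}\|f\|_{q,r}$, which is part 2 with $\omega_D=\omega_q$. $\square$

### A.5 Verification of consistency and end of the proof of Theorem 4.6

Take $V=Y$ and $t=h$ in (11). For $v<h$, we have $\mathbb E|Y_v-x|\le v|\nabla U(x)|+\sqrt{2dv}$. Every bounded Lipschitz $g$ therefore satisfies

$$|(Q_h-P_h)g(x)|\le\mathrm{Lip}(g)\,\mathbb E|X_h-Y_h|\le Le^{Lh}\,\mathrm{Lip}(g)\Big[\frac{h^2}2|\nabla U(x)|+\frac{2\sqrt{2d}}3h^{3/2}\Big].$$

Choosing $g=P_tf$ and $h=h_j$, applying (12), and integrating against $\mu_j$ proves (8). The numbers $b_j$ of Appendix A.2 then satisfy

$$b_j\le C_f'\,e^{LA}h_j^{3/2},\qquad C_f'=Le^{L\bar h}\,\mathrm{Lip}(f)\Big[\frac G2\sqrt{\bar h}+\frac{2\sqrt{2d}}3\Big].$$

Since $h_j\to0$, this gives Assumption 4.4 and proves part 3. Inserting the same bound into (10), with $\lambda_f=\rho$ and $M_D=1$, gives (9). Weak convergence follows from Theorem 4.5. $\square$
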